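# What a diffeomorphism invariant dissimilarity sees: contours, extrema and the Morse index modulo two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissimilarity DID compares two signals $f,g$ with $d$ variables and $p$ channels. When they differ by a diffeomorphism, it is of the order of its regularization parameter $\lambda$. We ask which critical points it can tell apart. For generic smooth signals with $p\le d$, we prove that DID registers three things about a critical point: its position on the apparent contour, the parity of its Morse index, and whether it is an extremum. It registers nothing else. Away from boundary values, this gives a necessary and sufficient condition for DID to be $O(\lambda)$ whenever $d\ge\max(p,2p-3)$. In all dimensions $p\le d$, DID identifies critical points up to local diffeomorphism exactly when $d\le p+1$, and its symmetrization does so exactly when $d\le p+2$. On periodic greyscale signals, the symmetrized criterion is equivalent to comparing Euler characteristic curves and the heights of local minima and maxima.

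## 1 Introduction

An invariant representation discards information by design. To use one, we need to know how much it discards beyond the transformations it was built to ignore. Scattering networks (Bruna and Mallat, 2013) and convolutional kernels (Bietti and Mairal, 2019) aim at stability to small deformations. Full invariance leads instead to topological descriptors, such as attributed Reeb trees (see Soatto, 2011) and Euler characteristic curves (see Dłotko and Gurnari, 2022).

The Diffeomorphism Invariant Dissimilarity (DID) of Cantelobre, Ciliberto, Guedj and Rudi (2022) seems unrelated to such descriptors. It is the value $D_\lambda(f,g)$ of a kernel ridge problem, and it uses only integrals of the signals. Its authors prove that $D_\lambda(f,f\circ Q)=O(\lambda)$ for smooth diffeomorphisms $Q$, and leave its discriminatory power open.

We consider signals with at most as many channels as variables, such as scalar time series, greyscale images, medical volumes and colour videos. Near a regular point, any such signal is a projection in suitable coordinates. Its local shape is therefore carried by its critical points. This suggests a concrete question: *can DID tell a pit from a peak, a peak from a saddle, or one saddle from another?*

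The closest earlier work comes from analysis and singularity theory. Methée (1954) and Tengstrand (1960) described the images of $C^\infty$ densities under a quadratic form, in terms of singular expansions governed by the parities of its signature. Hörmander (1971) showed that a phase function is locally determined by its Lagrangian manifold, its number of variables and a signature. Gaffney and Wilson (1983), du Plessis and Wilson (1985) and du Plessis, Gaffney and Wilson (1997) studied when a map is determined by its critical values. More recently, Botvinick-Greenhouse and Yang (2026) recovered transport maps from the images of finitely many known densities. DID poses a different problem, because it compares two whole spaces of images of Sobolev densities with no given correspondence between them. Finite smoothness also changes the answer: in the plane, the $C^\infty$ expansions at a minimum and at a maximum agree modulo smooth functions, yet DID separates the two.

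**Contributions.** We characterize the relation $D_\lambda(f,g)=O(\lambda)$ for generic signals by three geometric conditions, none of which involves the kernels (Theorem 3.1). If one of them fails, the rate is worse by a power of $\lambda$ (Theorem 3.2). We determine how many channels DID needs in order to recognize every critical point (Theorem 3.3). For greyscale signals we identify the resulting invariant with a classical one (Corollary 4.1). The main analytic tool is a construction that changes the index of a quadratic form by two while preserving the image of a density, with no loss of Sobolev regularity (Lemma C.1).

**Outline.** Section 2 gives the intuition and the definitions. Section 3 states the results and discusses their scope. Section 4 treats greyscale signals and gives examples. The longer proofs are in the appendix.

## 2 The dissimilarity and the contour

### 2.1 Informal derivation of the invariants

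Write $f_*h$ for the image under $f$ of the measure $h\,dx$. This is a weighted histogram of the values of $f$. DID is $O(\lambda)$ when each such histogram is also a histogram of $g$ with a weight of the same regularity. Three observations suggest when this happens.

**Critical values are visible.** Histograms are as regular as their weights, except at critical values.

**The index is visible modulo two.** At a critical point of index $j$, stationary phase multiplies the Fourier transform of the histogram by $e^{-\mathrm i\pi j/2}$. A real weight can absorb a factor $-1$, but not a factor $\mathrm i$.

**Extrema are one-sided.** Weights concentrating at a saddle produce rough histograms on both sides of the critical value. At an extremum they reach only one side. A saddle may therefore imitate an extremum, but not conversely.

### 2.2 Definitions

Throughout, $1\le p\le d$ and $k=d-p+1$. The domain $X$ is the torus $\mathbb T^d$ or a bounded Lipschitz open subset of $\mathbb R^d$. Signals are smooth maps $\overline X\to\mathbb R^p$. We take $\mathcal H=H^m(X)$ with real $m>d/2$, which includes the space of the Laplace kernel. The space $\mathcal F$ is the reproducing kernel Hilbert space of a bounded continuous kernel on $\mathbb R^p$. We assume it is universal, that is, dense in the continuous functions on each compact set.

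For a mask $\mu\in C_c^\infty(X)$, define $F_\mu,G:\mathcal H\to\mathcal F$ by
$$\langle v,F_\mu h\rangle=\int_X (v\circ f)\,\mu h\,dx,\qquad \langle v,Gq\rangle=\int_X (v\circ g)\,q\,dx.$$
The dissimilarity and its closed form (Cantelobre et al., 2022) are
$$D_\lambda(f,g)=\max_{\|h\|_{\mathcal H}\le1}\ \min_{q\in\mathcal H}\ \|F_\mu h-Gq\|_{\mathcal F}^2+\lambda\|q\|_{\mathcal H}^2=\lambda\|(GG^*+\lambda I)^{-1/2}F_\mu\|_{\rm op}^2 .$$
Put $\|w\|_*=\sup_{\|h\|_{\mathcal H}\le1}|\int_X wh\,dx|$. Taking adjoints gives
$$D_\lambda(f,g)=\sup_{v\in\mathcal F\setminus\{0\}}\frac{\lambda\,\|\mu\,(v\circ f)\|_*^2}{\|v\circ g\|_*^2+\lambda\|v\|_{\mathcal F}^2}.\tag{1}$$
Thus $D_\lambda/\lambda$ increases as $\lambda\downarrow0$, and $O(\lambda)$ is the best possible rate for a nonzero mask.

**Lemma 2.1 (Range criterion).** *The following are equivalent.*

1. *$D_\lambda(f,g)=O(\lambda)$ as $\lambda\to0$.*
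2. *There is $C$ such that $\|\mu\,(v\circ f)\|_*\le C\|v\circ g\|_*$ for all continuous $v$.*
3. *For each $h\in\mathcal H$ there is $q\in\mathcal H$ with $f_*(\mu h)=g_*q$.*

*Proof.* By (1), the first statement is equivalent to the second for $v\in\mathcal F$. Universality extends it to continuous $v$. For $v\in\mathcal F$ the inequality reads $F_\mu F_\mu^*\le C^2GG^*$. By the lemma of Douglas (1966), such a $C$ exists if and only if $\operatorname{ran}F_\mu\subset\operatorname{ran}G$. By universality, this is the third statement. ∎

**Definition 2.2.** For an open set $U\subset X$, write $f\preceq_U g$ if $D_\lambda(f,g)=O(\lambda)$ for every mask $\mu\in C_c^\infty(U)$.

By Lemma 2.1, the rate $O(\lambda)$ for a single mask implies $f\preceq_Ug$ with $U=\{\mu\ne0\}$. On the torus, $f\preceq_Xg$ just means that $D_\lambda(f,g)=O(\lambda)$ for $\mu=1$.

Let $E_g(x)=\ker dg(x)^\top$. Its dimension is the *corank* of $g$ at $x$, and $x$ is *critical* if the corank is positive.

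**Definition 2.3 (Contour and index).** Set
$$C_g=\{(x,\xi)\in X\times S^{p-1}:\xi\in E_g(x)\},\qquad \iota_g(x,\xi)=(g(x),\xi),\qquad \Lambda_g=\iota_g(C_g).$$
We call $\Lambda_g$ the *contour* of $g$. For $(x,\xi)\in C_g$ of corank one, let $B_g(x,\xi)$ be the restriction of $\xi\cdot D^2g(x)$ to the $k$-dimensional space $\ker dg(x)$. The point is a *fold* if this form is nondegenerate. Its *index* is then the number of negative eigenvalues.

The contour consists of the critical values together with their normal directions. Folds of index $0$ or $k$ play the role of extrema, and the others play the role of saddles.

**Definition 2.4 (Generic signals).** A signal $g$ is *generic* if the following hold.

- **(G1)** At every $x$, the map $e\mapsto D^2g(x)(e,\cdot)$ is onto $\operatorname{Hom}(\ker dg(x),\operatorname{coker}dg(x))$.
- **(G2)** For every $y$, the sum of the spaces $E_g(x)$, $x\in X\cap g^{-1}(y)$, is direct.
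- **(G3)** On the corank one part of $C_g$, the matrix of $B_g$ in a local frame is transverse to the manifolds of symmetric matrices of fixed rank.

Every signal becomes generic after almost every polynomial perturbation of large enough degree (Lemma A.2). For $p=1$, generic means Morse with distinct critical values. The condition concerns each signal separately and places no restriction on how $f$ and $g$ are related.

## 3 Which critical points DID tells apart

One might hope that $f\preceq_Ug$ forces $f$ to be a local reparametrization of $g$. The actual condition is weaker. To exclude boundary effects, we assume from now on that
$$f(U)\cap g(\partial X)=\emptyset.\tag{2}$$
This holds automatically on the torus. On a bounded domain, it says that the border values of $g$ do not occur in the selected part of $f$.

**Theorem 3.1 (Classification).** *Let $f,g$ be generic. If $f\preceq_Ug$, then:*

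- **(a)** *$f(U)\subset g(X)$.*
- **(b)** *$\Lambda_{f|U}\subset\Lambda_g$.*
- **(c)** *At each fold of $f|_U$, its index $i$ and the index $j$ of $g$ at the same point of the contour satisfy*
$$i=j,\qquad\text{or}\qquad 0<j<k\ \text{ and }\ i\equiv j \pmod 2.$$

*Conversely, (a)–(c) imply $f\preceq_Ug$ when $d\ge2p-3$, and hence for all $d\ge p$ when $p\le3$. In the other dimensions the converse holds under the additional assumption:*

- **(R)** *Each value in $f(U)$ that $g$ takes at a point of corank at least two is also taken by $g$ at a regular point.*

Under (b), each critical point $x\in U$ of $f$ has a unique *partner* $x'$, with $g(x')=f(x)$ and $E_g(x')=E_f(x)$. Folds correspond to folds (Lemma A.4), so (c) is well defined. Assumption (R) is used only at regular points of $f$. In every dimension, (b) and (c) imply $f\preceq_{U'}g$ for some neighbourhood $U'$ of the critical set of $f|_U$.

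A violation of these conditions costs a power of $\lambda$.

**Theorem 3.2 (Gap).** *Let $f,g$ be generic, $\mathcal F=H^r(\mathbb R^p)$ with $r>p/2$, and $U=\{\mu\neq0\}$. There is $\theta<1$, depending only on $k,m,r$, such that if (a), (b) or (c) fails, then $D_\lambda(f,g)\ge c\lambda^\theta$ for some $c>0$ and all small $\lambda$.*

Say that a critical point $x$ of $f$ is *recognized* if $f=g\circ T$ near $x$ for some local $C^\infty$ diffeomorphism $T$.

**Theorem 3.3 (Number of channels).** *Let $f,g$ be generic with $f\preceq_Ug$, and let $x\in U$ be any critical point of $f$.*

1. *If $d\le p+1$, then $x$ is recognized.*
2. *If $d\le p+2$ and also $g\preceq_{U'}f$, where $U'$ is a neighbourhood of the partner of $x$ with $g(U')\cap f(\partial X)=\emptyset$, then $x$ is recognized.*
3. *Both bounds are sharp. On $\mathbb T^d$, the first statement fails for every $d\ge p+2$, and the second fails for every $d\ge p+3$.*

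The table shows when all critical points are guaranteed to be recognized.

| Signal | $(d,p)$ | One direction | Both directions |
|---|---|---|---|
| Scalar time series | $(1,1)$ | yes | yes |
| Greyscale image | $(2,1)$ | yes | yes |
| Colour video | $(3,3)$ | yes | yes |
| Colour volume over time | $(4,3)$ | yes | yes |
| Greyscale volume | $(3,1)$ | no | yes |
| Greyscale volume over time | $(4,1)$ | no | no |

### 3.1 Discussion of the scope

The results concern the exact dissimilarity with a Sobolev kernel on $X$, as does the original invariance theorem. They do not cover a Gaussian kernel on $X$, the Nyström estimator, signals with $p>d$, or values attained on $\partial X$. We do not know whether (R) can be removed when $p\le d\le2p-4$. Theorems 3.2 and 3.3 do not depend on it.

## 4 Greyscale signals

### 4.1 Relation with the Euler characteristic curve

The *Euler characteristic curve* of a scalar signal maps $t$ to the Euler characteristic of $\{f\le t\}$.

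**Corollary 4.1.** *Let $f,g:\mathbb T^d\to\mathbb R$ be Morse functions, each with distinct critical values, and let $\mu=1$. Then*
$$D_\lambda(f,g)+D_\lambda(g,f)=O(\lambda)$$
*if and only if $f$ and $g$ have the same Euler characteristic curve, the same set of local minimum values and the same set of local maximum values.*

*Proof.* Apply Theorem 3.1 in both directions. Condition (b) says that the critical values agree, which implies (a) because the torus is connected. Condition (c) says that at each critical value the indices are equal, or both lie strictly between $0$ and $d$ and have the same parity. The Euler characteristic curve jumps by $(-1)^j$ at a critical value of index $j$ and is locally constant elsewhere. It therefore encodes exactly the critical values and their parities. ∎

### 4.2 Illustrative examples

**Example 4.2 (Order is invisible).** Take periodic time series with successive nondegenerate extreme values $0,3,1,4,2,5$ and $0,4,1,3,2,5$. The maximum $3$ lies between the minima $0,1$ in the first, and between $1,2$ in the second. No diffeomorphism relates them, yet DID is $O(\lambda)$ in both directions. The local maps in Theorem 3.3 therefore need not glue.

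For the next two examples, start from a generic function on $\mathbb T^d$ and a short interval of regular values in its range. Inside a box without critical points, the standard birth construction creates a pair of critical points of indices $(j,j+1)$, at any two prescribed increasing values in that interval. We use disjoint boxes and values $t_1<t_2<t_3<t_4$.

**Example 4.3 (A pit mistaken for a saddle).** Let $d=3$. To obtain $f$, create a pair $(0,1)$ at $(t_1,t_2)$. To obtain $g$, create pairs $(2,3)$ at $(t_1,t_3)$ and $(1,2)$ at $(t_2,t_4)$. Then $D_\lambda(f,g)=O(\lambda)$, although $f$ has a local minimum that appears nowhere in $g$.

**Example 4.4 (Two saddles exchanged).** Let $d=4$. For $f$, create pairs $(2,3)$ at $(t_1,t_3)$ and $(1,2)$ at $(t_2,t_4)$. For $g$, create $(2,3)$ at $(t_1,t_2)$ and $(1,2)$ at $(t_3,t_4)$. The index sequences are $2,1,3,2$ and $2,3,1,2$, and DID is $O(\lambda)$ in both directions.

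# Appendix

## A Background

We write $N_j(w)=-w_1^2-\dots-w_j^2+w_{j+1}^2+\dots+w_\ell^2$, where the number $\ell$ of variables is given by the context. Compactly supported Sobolev densities are preserved by smooth changes of coordinates. In coordinates where a submersion is a projection, Fubini's theorem gives the following fact.

**(S)** If $\phi$ is a submersion near a compact set, then $\phi_*$ maps the $H^\sigma$ densities supported in that set boundedly into $H^\sigma$, for all $\sigma\ge0$.

### A.1 Classical results

**Theorem A.1.**

**(a)** (Hörmander, 1971, Thm. 3.1.6, with the Morse lemma with parameters; see Arnold et al., 1985, §§19–20.) *Let $\phi(u,z),\gamma(u,z)$ be smooth real germs on $\mathbb R^{p-1}\times\mathbb R^k$, vanishing with their differentials at $0$, such that $\partial_z\phi$ and $\partial_z\gamma$ are submersions. Suppose that the germ $\{(u,\phi,\partial_u\phi):\partial_z\phi=0\}$ equals the corresponding germ for $\gamma$. Then, after separate $u$-dependent changes of the variable $z=(z',w)$,*
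$$\phi=\phi_0(u,z')+N_i(w),\qquad \gamma=\phi_0(u,z')+N_j(w),\qquad \partial^2_{z'}\phi_0(0)=0 .$$

**(b)** (Whitney, 1943; Seeley, 1964.) *A smooth compactly supported function $h(w',\zeta)$, radial in $\zeta\in\mathbb R^2$, equals $H(w',|\zeta|^2)$ for a smooth compactly supported function $H(w',\sigma)$, $\sigma\in\mathbb R$. For $h$ supported in a fixed compact set, $H$ can be chosen linear and continuous in $h$, with support in a fixed compact set.*

**(c)** (Hochster and Eagon, 1971.) *Let $A$ be an $a\times b$ matrix of indeterminates with $a\ge b$, and let $s$ denote further indeterminates. Over $\mathbb R$ or $\mathbb C$, the quotient of the polynomial ring in $(A,s)$ by the ideal of maximal minors of $A$ is an integrally closed domain.*

**(d)** (Bierstone and Milman, 1982.) *Let $\pi:M\to\mathbb R^d$ be a proper real analytic map from a manifold, with semialgebraic image, and let $\psi\in C^\infty(M)$. Suppose that for each $x$ there is a smooth $Z_x$ such that $\psi-Z_x\circ\pi$ vanishes to infinite order on $\pi^{-1}(x)$. Then $\psi=Z\circ\pi$ for some $Z\in C^\infty(\mathbb R^d)$.*

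**(e)** (Malgrange, 1966, Ch. VI.) *A linear system $A(x)^\top V(x)=\vartheta(x)$, with $A$ analytic and $\vartheta$ smooth on an open set, has a smooth solution if it has a formal power series solution at each point.*

We also use a consequence of (c). Consider the real matrices whose upper left $(b-1)\times(b-1)$ minor $\Delta$ is nonzero and whose last column is a combination of the others. A polynomial vanishing on them lies in the ideal of maximal minors. Indeed, it also vanishes when the columns and coefficients are complex, such matrices are dense among those of rank less than $b$, and the ideal is prime.

### A.2 Generic signals

**Lemma A.2.** *For any signal $g$, the signal $g+P$ is generic for almost every polynomial map $P$ of a sufficiently large fixed degree. On the torus, use trigonometric polynomials.*

*Proof.* Take the degree large enough to interpolate 2-jets at any $p+1$ distinct points, and apply the parametric transversality theorem. Condition (G1) is transversality of $dg$ to the matrices of each fixed rank.

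The pairs (2-jet, $\xi$) of corank one with $dg^\top\xi=0$ form a manifold, on which the matrix of $B$ is a submersion. Transversality of $(x,\xi)\mapsto(j^2g(x),\xi)$ to the submanifolds where $B$ has fixed rank gives (G3).

If (G2) fails, a minimal linear dependence gives distinct points $x_1,\dots,x_n$, with $2\le n\le p+1$, and nonzero vectors $\xi_l$ with $\sum\xi_l=0$ and $\sum|\xi_l|^2=1$, such that
$$g(x_l)=g(x_1),\qquad dg(x_l)^\top\xi_l=0 .$$
These are $(n-1)p+nd$ equations, submersive in $P$, on a manifold of dimension $nd+(n-1)p-1$. For almost every $P$ they have no solution. ∎

**Lemma A.3.** *Let $g$ be generic.*

1. *$C_g$ is a manifold of dimension $p-1$. The map $\iota_g$ is an injective immersion, and it is proper over $\mathbb R^p\setminus g(\partial X)$.*
2. *The folds are the points where $C_g\to\mathbb R^p$, $(x,\xi)\mapsto g(x)$, is an immersion.*
3. *If $B_g$ has $j$ negative and $n$ zero eigenvalues at a corank one point, then folds of each index $j,\dots,j+n$ occur arbitrarily close to it.*
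4. *Folds are dense in $C_g$. If $d\ge2p-3$, the corank is at most one everywhere.*

*Proof.* Put $\mathsf H=\xi\cdot D^2g(x)$. The linearized equation of $C_g$ is
$$\mathsf H\dot x+dg^\top\dot\xi=0,\qquad \dot\xi\perp\xi .$$
Its left side is onto $\mathbb R^d$ by (G1), which gives the dimension. A tangent vector killed by $d\iota_g$ has $\dot\xi=0$, $dg\,\dot x=0$ and $\mathsf H\dot x=0$. Then $\dot x$ is orthogonal to the range of that surjection, so $\dot x=0$. Injectivity follows from (G2), and properness from compactness of $\overline X$.

Next consider tangent vectors with $dg\,\dot x=0$. In corank at least two there are nonzero ones with $\dot x=0$. In corank one they correspond bijectively to the kernel of $B_g$. This proves the second statement.

By (G3), the Schur complement of the nondegenerate block of $B_g$ is a submersion to the symmetric $n\times n$ matrices, and it vanishes at the given point. This proves the third statement.

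By (G1), the points of corank $b$ form a manifold of codimension $b(d-p+b)$ in $X$. For $b\ge2$, it is empty if $d\ge2p-3$. In any case the part of $C_g$ above it has dimension $p-1-(b-1)(d-p+b)<p-1$. Corank one points are thus dense in $C_g$, and the third statement shows that folds are dense. ∎

**Lemma A.4 (Partners).** *Let $f,g$ be generic and satisfy (2) and (b). Then $\Psi=\iota_g^{-1}\circ\iota_f$ is a diffeomorphism from $C_{f|U}$ onto an open subset of $C_g$, under which folds correspond to folds. It has the form $\Psi(x,\xi)=(T_0(x),\xi)$, with $E_g(T_0(x))=E_f(x)$.*

*Proof.* The first assertion follows from statements 1 and 2 of Lemma A.3.

By (G2), each fibre of $f$ or $g$ contains at most $p$ critical points. For $x$ critical, $E_f(x)$ is thus covered by finitely many spaces $E_g(x')$ with $g(x')=f(x)$. It lies in one of them, which is unique by (G2). Set $T_0(x)=x'$.

Since the image of $\Psi$ is open, a nonempty open cone in $E_g(x')$ is covered by finitely many spaces $E_f(x'')$ with $f(x'')=f(x)$. One of these contains $E_g(x')$, and hence $E_f(x)$. By (G2), $x''=x$. ∎

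## B Proof of necessity in Theorem 3.1, and of Theorem 3.2

If (a) fails, take $x\in U$ with $f(x)\notin g(\overline X)$, and a mask with $\mu(x)\ne0$. A bump function $v$ at $f(x)$ satisfies $v\circ g=0$ and $\mu\,(v\circ f)\ne0$. This violates the inequality in Lemma 2.1. When $\mathcal F=H^r$, (1) gives $D_\lambda\ge c$.

In each remaining case we construct smooth functions $v_\tau$ such that, as $\tau\to\infty$,
$$\|\mu\,(v_\tau\circ f)\|_*\ge c\tau^{-\alpha},\qquad \|v_\tau\circ g\|_*\le C\tau^{-\beta},\qquad \|v_\tau\|_{H^r}\le C\tau^r,\tag{3}$$
with $\alpha<\beta$ depending only on $k,m$. This again violates the inequality in Lemma 2.1. When $\mathcal F=H^r$, taking $\lambda=\tau^{-2\beta-2r}$ in (1) gives $D_\lambda\ge c\lambda^{(r+\alpha)/(r+\beta)}$. Both results then follow.

**Step 1. Reduction to one output variable.** Folds are dense and $\Lambda_g$ is closed over $\mathbb R^p\setminus g(\partial X)$. So if (b) fails, it fails at a fold. We may therefore fix a fold $(x,\xi)$ of $f|_U$, of index $i$, at which either (b) fails, or (c) fails while (b) holds on all of $U$. Let $\mu(x)\ne0$ and $y=f(x)$.

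Choose coordinates $(u,t)$ centred at $y$, with $dt(y)=\xi$, in which the critical values of $f$ near $x$ form $\{t=0\}$. The Morse lemma with parameters gives source coordinates in which $f=(u,N_i(z))$, $z\in\mathbb R^k$. When (b) holds, Lemma A.4 likewise gives $g=(u,N_j(z))$ near the partner $x'$.

Consider $v=\chi\cdot w(t)$, where the cutoff $\chi$ equals $1$ near $y$ and has small support. By compactness and (G2), all critical points of $t\circ g$ in the support of $\chi\circ g$ lie close to $x'$. If (b) fails at $(x,\xi)$, there are none. Split $\chi\circ g$ into a part near $x'$ and a remainder, and apply (S). For $q\in\mathcal H$ this gives
$$\int (v\circ g)\,q\,dx=\int_{\mathbb R^k}w(N_j(z))\,q_0(z)\,dz+\int_{\mathbb R}w(t)\,q_1(t)\,dt.\tag{4}$$
Here $q_0,q_1$ are real, independent of $w$, supported in fixed compact sets, and of $H^m$ norm at most $C\|q\|_{\mathcal H}$. The first term is absent if (b) fails.

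For $h_0$ supported in a small ball about $0\in\mathbb R^k$, define $h$ by $\mu h\,dx=b(u)h_0(z)\,du\,dz$, where $b$ is a fixed narrow bump of integral one. This gives
$$\Big|\int w(N_i(z))\,h_0(z)\,dz\Big|\le C\,\|\mu\,(v\circ f)\|_*\,\|h_0\|_{H^m}.\tag{5}$$

**Step 2. The contour and the parity.** The Fourier transform of a complex Gaussian gives
$$\int e^{\mathrm i\tau N_j}q_0\,dz=\Big(\frac\pi\tau\Big)^{k/2}e^{\mathrm i\pi(k-2j)/4}\,(2\pi)^{-k}\int e^{-\mathrm iN_j(\omega)/4\tau}\,\widehat{q_0}(\omega)\,d\omega .$$
Let $\delta=\min(1,(m-k/2)/3)>0$. Since $m-2\delta>k/2$, we have $\int|\omega|^{2\delta}|\widehat{q_0}|\le C\|q_0\|_{H^m}$. Hence
$$\int e^{\mathrm i\tau N_j}q_0\,dz=\Big(\frac\pi\tau\Big)^{k/2}e^{\mathrm i\pi(k-2j)/4}\big(q_0(0)+O(\tau^{-\delta}\|q_0\|_{H^m})\big).\tag{6}$$
Because $q_1$ has fixed compact support, we also have $|\widehat{q_1}(\tau)|\le C\tau^{-m}\|q_1\|_{H^m}$. Fix $h_0$ with $h_0(0)=1$. Formula (6) applies to it with $i$ in place of $j$.

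If (b) fails, take $w=\cos(\tau t-\pi(k-2i)/4)$. Then (4)–(6) give (3) with $\alpha=k/2$ and $\beta=m$.

If $i-j$ is odd, take $w=\sin(\tau t-\pi(k-2j)/4)$. The leading term in (4) vanishes. The leading term in (5) carries the factor $\sin(\pi(j-i)/2)=\pm1$. Thus (3) holds with $\alpha=k/2$ and $\beta=k/2+\delta$.

**Step 3. Extrema.** It remains to treat $j\in\{0,k\}$ with $i\ne j$. Replacing $\xi$ by $-\xi$ if necessary, assume $j=0<i$. Let $w_0\ne0$ be a derivative, of order at least $m$, of a bump supported in $(-\infty,0)$. Take $w(t)=w_0(\tau t)$.

The first term of (4) vanishes because $N_0\ge0$. The second is at most
$$\|w\|_{H^{-m}}\|q_1\|_{H^m}\le C\tau^{-m-1/2}\|q\|_{\mathcal H}.$$
Since $N_i$ takes every negative value, there is $b_0\in C_c^\infty(\mathbb R^k)$ with $\int w_0(N_i)\,b_0\ne0$. For $h_0(z)=b_0(\sqrt\tau z)$, the left side of (5) equals $c\tau^{-k/2}$, while $\|h_0\|_{H^m}\le C\tau^{m/2-k/4}$. So (3) holds with $\alpha=m/2+k/4<m$ and $\beta=m+1/2$. ∎

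## C Proof of sufficiency in Theorem 3.1

We first prove three local results. They treat critical points of corank one, critical points of higher corank, and regular points.

### C.1 Changing the index without losing derivatives

**Lemma C.1.** *Let $\Pi_j(s,w)=(s,N_j(w))$ on $\mathbb R^e\times\mathbb R^\ell$. Suppose that $0\le i\le\ell$, $0<j<\ell$ and $i\equiv j\pmod2$. Let $O$ be a neighbourhood of $0$. For every $h\in H^m$ supported in a sufficiently small neighbourhood of $0$, there is $q\in H^m$, compactly supported in $O$, with $(\Pi_j)_*q=(\Pi_i)_*h$.*

*Proof.* By homogeneity, it suffices to treat $h$ supported in $\{|s|,|w|\le1\}$ and to produce $q$ supported in a fixed compact set. Steps 1 and 2 involve only $w$.

**Step 1. Away from the origin.** Since $N_j$ is indefinite, it equals $y_1y_2+N''(y'')$ in suitable linear coordinates. Set
$$S\rho=\rho(N_j)\,y_1\,b(y_1,y''),$$
where $b$ is a suitably normalized bump supported in $\{1<y_1<2\}$. Integration in $y_2$ gives $(N_j)_*S\rho=\rho$. For $\rho$ supported in a fixed interval, $S\rho$ is supported in a fixed annulus, and $S$ is bounded in every $H^n$, $n\in\mathbb N$.

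On functions supported in $\{1/2\le|w|\le2\}$, put $L=S\circ(N_i)_*$. By (S), $L$ is bounded in every $H^n$. It satisfies $(N_j)_*L=(N_i)_*$.

**Step 2. Smooth densities.** This step is a form of the Methée–Tengstrand parity phenomenon. If $i'=i\pm2$ lies in $[0,\ell]$, we may write, after reordering coordinates,
$$N_i=N'(w')+\varepsilon|\zeta|^2,\qquad N_{i'}=N'(w')-\varepsilon|\zeta|^2,\qquad \zeta\in\mathbb R^2,\quad\varepsilon=\pm1 .$$
Averaging a smooth density $h$ over rotations of $\zeta$ does not change $(N_i)_*h$. Write the average as $H(w',|\zeta|^2)$, using Theorem A.1(b). Polar coordinates give
$$\int v(N_i)\,h\,dw+\int v(N_{i'})\,H(w',-|\zeta|^2)\,dw=\pi\int_{\mathbb R^{\ell-2}\times\mathbb R} v(N'(w')+\varepsilon\sigma)\,H(w',\sigma)\,dw'd\sigma .$$
The right side is $\int v\rho\,dt$ with $\rho\in C_c^\infty(\mathbb R)$, since $N'+\varepsilon\sigma$ is a submersion. Iterating gives $(N_i)_*h=(N_j)_*h'+\rho'$ with $h',\rho'$ smooth. Set $Kh=h'+S\rho'$.

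Then $(N_j)_*K=(N_i)_*$. On smooth functions supported in $\{|w|\le2\}$, the operator $K$ is linear and continuous, with outputs supported in a fixed ball. So for each $n$ there is $n'$ such that $\|Kh\|_{H^n}\le C\|h\|_{H^{n'}}$.

**Step 3. Removing the loss.** We apply $K$ to each frequency band only within one wavelength of the origin. Let $K_\nu,L_\nu$ be the conjugates of $K,L$ by dilation, for example
$$(K_\nu h)(w)=\big(K[h(2^{-\nu}\cdot)]\big)(2^\nu w).$$
By homogeneity, they satisfy the same pushforward identities. We let them act in $w$, with $s$ as a parameter.

Take a Littlewood–Paley decomposition $h=\sum_{n\ge0}h_n$ in all variables, and put $c_n=\|h_n\|_2$. Then $\|\partial^\alpha h_n\|_2\le C_\alpha2^{n|\alpha|}c_n$ and $\sum4^{nm}c_n^2<\infty$. Let $\chi(w)$ be smooth, equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$. With $\chi_\nu=\chi(2^\nu\cdot)$, define
$$q_n=K_n(\chi_nh_n)+\sum_{0\le\nu<n}L_\nu\big((\chi_\nu-\chi_{\nu+1})h_n\big).$$
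Then $(\Pi_j)_*q_n=(\Pi_i)_*(\chi_0h_n)$. We claim that
$$\|\partial^\alpha q_n\|_2\le C_\alpha2^{n|\alpha|}c_n\quad\text{for all }\alpha.\tag{7}$$
Derivatives in $s$ commute with the construction, so it suffices to consider derivatives in $w$. For the first term, rescaling Step 2 gives the bound
$$C2^{n|\alpha|}\sum_{|\beta|\le n_\alpha}2^{-n|\beta|}\|\partial_w^\beta(\chi_nh_n)\|_2\le C2^{n|\alpha|}c_n,$$
where $n_\alpha$ depends only on $\alpha$. For the term with index $\nu$, rescaling Step 1 gives the bound
$$C\sum_{|\beta|\le|\alpha|}2^{\nu(|\alpha|-|\beta|)}\|\partial_w^\beta h_n\|_{L^2(2^{-\nu-1}\le|w|\le2^{1-\nu})}.$$
Both the input annuli and the output annuli have bounded overlap. Summing squares and using $\nu<n$ proves (7).

Fix an integer $M>m$. By (7), the $l$-th Littlewood–Paley piece of $q_n$ has $L^2$ norm at most $Cc_n\min(1,2^{M(n-l)})$. Young's inequality for sequences then shows that $\sum q_n$ converges in $H^m$. Let $\kappa(s)$ be a cutoff equal to $1$ on $\{|s|\le1\}$, and put $q=\kappa\sum q_n$. This series and $h=\sum\kappa\chi_0h_n$ both converge in $L^1$, so the pushforward identity passes to the limit. ∎

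### C.2 Rigidity in higher corank

The next result is a variant of the determination theorems of Gaffney, du Plessis and Wilson cited in the introduction. We prove the version we need.

**Lemma C.2.** *Under the assumptions of Lemma A.4, every point of $U$ where $f$ has corank $b\ge2$ is recognized.*

*Proof.* Centre coordinates at the point, its partner and their common value. Since the spaces $E$ agree, we can write
$$f=(u,\phi(u,z)),\qquad g=(u,\gamma(u,z)),\qquad u\in\mathbb R^{p-b},\quad z\in\mathbb R^a,\quad a=d-p+b,$$
where $\phi,\gamma$ take values in $\mathbb R^b$ and $d\phi(0)=d\gamma(0)=0$. By (G1), the $a\times b$ matrix $A=(\partial_z\phi)^\top$ is a submersion. Complete its entries to a second coordinate system $x=(A,s)$. Polynomials and homogeneity will refer to this system.

Locally, the critical set of $f$ is the cone $\Sigma=\{\operatorname{rank}A<b\}$. Through $\xi\propto(-(\partial_u\phi)^\top\eta,\eta)$, the manifold $C_f$ is identified with a neighbourhood of the zero section in the vector bundle
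$$M=\{(x,\eta)\in\mathbb R^d\times S^{b-1}:A\eta=0\}$$
over $S^{b-1}$. Let $\pi(x,\eta)=x$. The partner map is $T_0=(u,Z_0)$, and $Z_0\circ\pi$ is smooth. Since $\Psi$ preserves $\xi$,
$$d\gamma(T_0(x))^\top\eta=d\phi(x)^\top\eta\quad\text{on }M,\tag{8}$$
where the derivatives are taken in $(u,z)$.

**Step 1. A formal expansion of $Z_0$.** We construct polynomials $Z_n$ with $Z_0-Z_n=O(|x|^n)$ on $\Sigma$, starting from $Z_1=0$. Given $Z_n$, Taylor expansion in the fibres of $M$ gives $Z_0-Z_n=\sigma+O(|x|^{n+1})$, where
$$\sigma(x)=\lim_{\epsilon\downarrow0}\epsilon^{-n}(Z_0-Z_n)(\epsilon x).$$
The function $\sigma$ is homogeneous of degree $n$ on $\Sigma$, and $\sigma\circ\pi$ is smooth.

Consider the smooth matrix $R(x)=d\phi(x)^\top-d\gamma(u,Z_n(x))^\top$. By (8),
$$R(x)\eta=\eta\cdot D^2\gamma(0)\big((0,\sigma(x)),\cdot\big)+O(|x|^{n+1})\quad\text{on }M.$$
The main term is a linear function of $\sigma(x)\otimes\eta$. This linear map is injective, since it is the transpose of the surjection in (G1). Take the terms of degree $n$ and apply a left inverse. For each component $\sigma_l$ we obtain a $b\times b$ polynomial matrix $P_l$ with
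$$\sigma_l(x)\,\eta=P_l(x)\,\eta\quad\text{on }M.$$

On $\Sigma\cap\{\Delta\ne0\}$, the kernel of $A$ is spanned by a vector of rational functions with last entry $1$. So $\sigma_l$ is rational there. It also satisfies the monic equation $\det(\sigma_lI-P_l)=0$. By Theorem A.1(c) and the observation following that theorem, it agrees there with a polynomial. The set $\{\Delta\ne0\}$ is dense in $M$, so the agreement holds on all of $\Sigma$. Take this polynomial homogeneous of degree $n$, and set $Z_{n+1}=Z_n+\sigma$.

**Step 2. Extension to a diffeomorphism.** By Step 1 and Borel's lemma, there is a smooth $\widehat Z$ such that $(Z_0-\widehat Z)\circ\pi$ vanishes to infinite order on $\pi^{-1}(0)$. Step 1 did not use $b\ge2$, and this conclusion about $T_0$ does not depend on coordinates. It therefore holds at every nearby point of $\Sigma$. After multiplying by a cutoff in $x$, Theorem A.1(d) extends $T_0$ to a smooth map $T=(u,Z)$ near $0$.

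The image of $\Psi$ is open and contains the compact sphere above the partner. It therefore contains all of $C_g$ above a neighbourhood of the partner, and the same argument extends $T_0^{-1}$ to a smooth map $T'$. Now $T'\circ T$ is the identity on $\Sigma$ near $0$. Since $b\ge2$, the cone $\Sigma$ contains every coordinate axis. Hence $dT(0)$ is invertible.

Replace $g$ by $g\circ T$ and put $\vartheta=\gamma-\phi$. Then
$$\vartheta=0\ \text{ on }\Sigma,\qquad \eta\cdot d\vartheta=0\ \text{ on }M.\tag{9}$$

**Step 3. The difference is of third order.** Since $\Sigma$ contains the axes, $d\vartheta(0)=0$. Let $\vartheta^{(2)}$ be the quadratic part of $\vartheta$, and let $A_1,\dots,A_b$ be the columns of $A$. By (9), the gradient of $\eta\cdot\vartheta^{(2)}$ vanishes on the subspace $\{A\eta=0\}$. So $\eta\cdot\vartheta^{(2)}$ is a quadratic form in $A\eta$.

Taking $\eta=e_l$ gives $\vartheta_l^{(2)}=S_l(A_l)$ for a quadratic form $S_l$. Taking $\eta\propto e_l+e_{l'}$ with $l'\ne l$ gives $S_l(A_l)+S_{l'}(A_{l'})=S(A_l+A_{l'})$ for a quadratic form $S$. The mixed terms force $S=0$, and so $S_l=0$. Thus $\vartheta=O(|x|^3)$.

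**Step 4. Division.** We claim that every smooth $\mathbb R^b$-valued germ $\omega$ with $\eta\cdot\omega=0$ on $M$ equals $A^\top V$ for a smooth $V$.

By Theorem A.1(e), it suffices to solve formally at each point. Row and column operations reduce $A$ near any point to $\operatorname{diag}(I,A')$, where $A'$ is a submersion vanishing at that point. It therefore suffices to treat the origin, for matrices of all sizes. Each homogeneous Taylor term of $\omega$ satisfies the hypothesis, so we may assume that $\omega$ is a homogeneous polynomial.

Suppose inductively that $\omega_1=\dots=\omega_{l-1}=0$. Then $\omega_l$ vanishes whenever $A_l$ is a combination of $A_1,\dots,A_{l-1}$. It thus lies in the ideal of maximal minors of the first $l$ columns. By Laplace expansion, $\omega_l=A_l\cdot V$ for a homogeneous polynomial vector $V$ orthogonal to $A_1,\dots,A_{l-1}$. Subtracting $A^\top V$ preserves the hypothesis and removes the $l$-th component. This proves the claim.

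**Step 5. A homotopy.** By (9) and Step 4, we can write $\vartheta=A^\top V$ and $\partial_z\vartheta=A^\top W$. Comparing linear terms and using Step 3 gives $V(0)=0$ and $W(0)=0$.

For $\phi_\tau=\phi+\tau\vartheta$, we have $\partial_z\phi_\tau=A^\top(I+\tau W)$. The vector field $V_\tau=-(I+\tau W)^{-1}V$, acting in $z$, is smooth near $0$, vanishes at $0$, and satisfies
$$\partial_\tau\phi_\tau+\partial_z\phi_\tau\,V_\tau=0 .$$
Its flow $\Theta_\tau$ exists near $0$ for $0\le\tau\le1$, preserves $u$, and gives $\gamma\circ\Theta_1=\phi$. ∎

### C.3 Regular histograms from a change of sign

**Lemma C.3.** *Let $g=(u,\gamma(u,z))$ be smooth on a product of balls about $0$ in $\mathbb R^{p-1}\times\mathbb R^k$. If $\gamma(0,\cdot)$ takes both signs, then every $\rho\in H^m(\mathbb R^p)$ supported close enough to $0$ equals $g_*q$ for a compactly supported $q\in H^m$.*

*Proof.* Choose affine coordinates $z=(s,z')$ such that $\gamma(0,0,0)<0<\gamma(0,1,0)$. For small $\delta$ and $|u|,|z'|\le\delta$, we have $\gamma<-\delta$ near $s=0$ and $\gamma>\delta$ near $s=1$. For $\rho$ supported in $\{|u|,|t|<\delta\}$, set
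$$q=\mathbf 1_{(0,1)}(s)\,b(z')\,\rho(u,\gamma)\,\partial_s\gamma,$$
where $b$ is a bump of integral one supported in $\{|z'|<\delta\}$. For smooth $\rho$, the function $q$ is smooth and compactly supported. The substitution $t=\gamma$ in the integral over $s$, which needs no monotonicity, gives $g_*q=\rho$.

A derivative of $q$ of order $n$ is a sum, with bounded coefficients, of terms $(\partial^\alpha\rho)\circ g$ with $|\alpha|<n$ and terms $((\partial^\alpha\rho)\circ g)\,\partial_s\gamma$ with $|\alpha|=n$. Terms of the first kind are controlled by
$$\int\sup_t|\partial^\alpha\rho(u,t)|^2\,du\le C\|\rho\|_{H^n}^2 .$$
For the second kind, let $P(t)=\int_{-\infty}^t|\partial^\alpha\rho(u,t')|^2dt'$. Integration by parts gives
$$\int_0^1|\partial^\alpha\rho(u,\gamma)|^2(\partial_s\gamma)^2\,ds=\big[P(\gamma)\,\partial_s\gamma\big]_0^1-\int_0^1P(\gamma)\,\partial_s^2\gamma\,ds\le C\,P(\infty).$$
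Hence $\rho\mapsto q$, preceded by a fixed cutoff, is bounded on $H^n$ for every integer $n\ge0$. Interpolation and density finish the proof. ∎

### C.4 End of the proof

Assume (a)–(c) and (R). By Lemma A.3, (R) is automatic when $d\ge2p-3$. By Lemma 2.1 and a partition of unity, it suffices to prove the following for each $x\in U$: if $h\in H^m$ is supported close enough to $x$, then $f_*h\in g_*\mathcal H$. When $f=g\circ T$ near $x$, this holds with $q=T_*h$, which is the change of variables used by Cantelobre et al. (2022).

**Step 1. Corank at least two.** Apply Lemma C.2.

**Step 2. Corank one.** Let the unit vector $\xi$ span $E_f(x)$. Take orthonormal coordinates $(u,t)$ centred at $f(x)$, with $dt=\xi$. Near $x$ and its partner, write $f=(u,\phi(u,z))$ and $g=(u,\gamma(u,z))$. By (G1) and Lemma A.4, Theorem A.1(a) applies. It gives
$$f=(u,\phi_0(u,z')+N_i(w)),\qquad g=(u,\phi_0(u,z')+N_j(w)),\tag{10}$$
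with $z'\in\mathbb R^n$, $w\in\mathbb R^\ell$ and $n+\ell=k$.

By (G2), nearby critical points with the same coordinates are partners. At folds, their indices are $i_0+i$ and $i_0+j$, where $i_0$ is the index of $\partial_{z'}^2\phi_0$. By Lemma A.3, every $i_0\in\{0,\dots,n\}$ occurs. Condition (c) thus gives $i\equiv j\pmod 2$. If $j=0$, taking $i_0=0$ in (c) gives $i=j$. If $j=\ell$, taking $i_0=n$ does the same. Therefore
$$i=j,\qquad\text{or}\qquad 0<j<\ell\ \text{ and }\ i\equiv j\pmod 2.\tag{11}$$

In the first case $x$ is recognized. In the second, put $s=(u,z')$ and $\Phi(s,t)=(u,\phi_0(s)+t)$. Then $f=\Phi\circ\Pi_i$ and $g=\Phi\circ\Pi_j$, and Lemma C.1 provides $q$.

**Step 3. Regular points.** Let $y=f(x)$. By (S), $f_*h$ is an $H^m$ density supported near $y$. If $g^{-1}(y)$ contains a regular point, Lemma C.3 applies there with $\gamma=z_1$.

Otherwise, (R) and (G2) show that $g^{-1}(y)$ consists of finitely many corank one points $x_l$, whose unit normals $\xi_l$ are linearly independent. Near each of them write $g=(u,\gamma_l(u,z))$, in orthonormal coordinates centred at $y$ with $dt=\xi_l$. If some $\gamma_l(0,\cdot)$ takes both signs, Lemma C.3 applies again.

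Suppose none does. Choose the signs of the $\xi_l$ so that $\gamma_l(0,\cdot)\ge0$. Since $d\gamma_l(0)=0$, for each $\epsilon>0$ we have
$$\xi_l\cdot(g-y)\ge-\epsilon|g-y|$$
on a neighbourhood of $x_l$. Choose a vector $e$ with $\xi_l\cdot e=-1$ for all $l$, and take $\epsilon<1/|e|$. By compactness, all preimages of points close to $y$ lie in these neighbourhoods. Hence $y+\delta e\notin g(X)$ for small $\delta>0$. But $f$ is open at $x$, so this contradicts (a). ∎

## D Proof of Theorem 3.3

**Step 1. Recognition.** Conditions (b) and (c) hold by Appendix B. Lemma C.2 handles corank at least two. In corank one, (10) and (11) hold, since their derivation used only (b) and (c).

If $i\ne j$, then (11) forces $3\le\ell\le k$, that is, $d\ge p+2$. If the reverse relation also holds, the same argument gives $0<i<\ell$. Two distinct integers of equal parity strictly between $0$ and $\ell$ force $\ell\ge4$, that is, $d\ge p+3$. Under the assumptions of either statement we thus have $i=j$, and (10) shows that $x$ is recognized.

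**Step 2. Sharpness.** For the first statement, let $k\ge3$ and $(i,j)=(0,2)$. For the second, let $k\ge4$ and $(i,j)=(1,3)$. Choose smooth maps $f,g$ on $\mathbb T^d$ with folds of indices $i$ and $j$ at points $x$ and $x'$. Folds persist under small perturbations, so by Lemma A.2 we may take both maps generic.

Compose $g$ with a diffeomorphism of $\mathbb R^p$ that carries the cooriented germ of its hypersurface of fold values to that of $f$. This preserves genericity and the index. In common target coordinates we then have
$$f=(u,N_i(z))\ \text{ near }x,\qquad g=(u,N_j(z))\ \text{ near }x' .$$
Lemmas C.1 and 2.1 give $f\preceq_Ug$ for a neighbourhood $U$ of $x$. In the second case they also give $g\preceq_{U'}f$ for a neighbourhood $U'$ of $x'$.

If $f=g\circ T$ near $x$ for a local diffeomorphism $T$, then $T(x)=x'$ by (G2), and the two indices agree. Since $i\ne j$, the point $x$ is not recognized. ∎
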